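# QUASIMONOTONE VARIATIONAL INEQUALITIES: CONVERGENCE OF AN INEXACT PROXIMAL ALGORITHM AND THE FACES OF THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which convex sets the inexact proximal point algorithm with proximal distances converges for every quasimonotone variational inequality having a nontrivial solution, that is, one at which the mapping takes a nonzero inner normal value. We answer this for distances whose induced distance is a squared Euclidean norm, and for strongly convex Bregman distances satisfying the usual boundary condition. For continuous mappings, convergence always holds if and only if the boundary of the set contains no two-dimensional disc. For locally bounded point-to-set mappings with closed graph, it always holds if and only if the dimension is at most two.

**Key Words and Phrases:** Variational inequalities, quasimonotone mappings, proximal distances, faces of convex sets.

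**2020 Mathematics Subject Classification:** 90C33, 65K15, 52A20.

## 1. Introduction

We consider the Variational Inequality Problem (VIP) on the closure of an open convex set $C\subsetneq\mathbb R^n$. This model includes constrained minimization, complementarity and equilibrium problems, see Facchinei and Pang [5]. A basic way to solve it is the Proximal Point Method (PPM), see Rockafellar [16]. With a proximal distance in the sense of Auslender and Teboulle [1], the method keeps its iterates in $C$.

For quasimonotone mappings, the results known to us on convergence of the whole sequence need extra hypotheses or a different algorithm.

- Brito et al. [3], Papa Quiroz et al. [13], and Papa Quiroz and Cruzado Acuña [12] assume that a nontrivial solution exists. They obtain convergence when, in addition, a cluster point of the sequence is a nontrivial solution, see in particular [12, Theorems 4.3 and 4.4]. Langenberg [8] treats Bregman distances under further assumptions.
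- For projection methods, Liu and Yang [9] require that only finitely many zeros of the mapping fail to be Minty solutions, and Kumar et al. [7] require that there are no zeros. See also Wang et al. [18].
- Ye and He [19] need no such condition, but their method projects onto the intersection of all previously generated half-spaces.

The condition on the cluster points cannot be checked before the algorithm is run. This motivates our question: *on which feasible sets does the existence of a nontrivial solution already force the algorithm of [12] to converge?*

We show that a nontrivial solution of a continuous quasimonotone problem confines every nonconvergent run, in the limit, to the face which that solution exposes. A segment is too small to carry such a run, while a two-dimensional face is large enough. For the two families of distances named in the abstract, this gives a necessary and sufficient condition (Theorem 5.3). For example, with a Euclidean induced distance and a continuous mapping, convergence is guaranteed on a ball or a second-order cone of any dimension. It can fail on $\mathbb R^3_+$ and on the cone of positive semidefinite $3\times3$ matrices. To our knowledge, neither the criterion nor the counterexamples have appeared before.

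Section 2 collects the definitions, and Section 3 states the algorithm. Section 4 proves the convergence results. Section 5 constructs nonconvergent sequences and gives the characterization. Section 6 discusses the results and their limits.

## 2. Preliminaries

We write $\overline C$ and $\operatorname{bd}(C)$ for the closure and the boundary of $C$, $B(x,r)$ for an open Euclidean ball, and $\operatorname{aff}$ for the affine hull. A *disc* is a closed two-dimensional Euclidean disc of positive radius. The set $\operatorname{bd}(C)$ contains no disc exactly when every proper face of $\overline C$ is a point, a segment, a ray or a line.

**Lemma 2.1.** [15, p. 44] If $v_k,\beta_k\ge0$, $v_k\le(1+\beta_k)v_{k-1}$ and $\sum\beta_k<\infty$, then $\{v_k\}$ converges.

**Definition 2.1.** [1] A function $d:\mathbb R^n\times C\to[0,+\infty]$ is a *proximal distance* if, for each $y\in C$, the function $d(\cdot,y)$ is proper, lower semicontinuous, convex and coercive, is strictly convex and continuously differentiable on $C$, and satisfies
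$$\operatorname{dom}d(\cdot,y)\subset\overline C,\qquad \operatorname{dom}\partial_1d(\cdot,y)=C,\qquad d(y,y)=0 .$$

**Definition 2.2.** A function $H:\overline C\times C\to[0,+\infty)$ is an *induced distance* of $d$ if $H(a,a)=0$ on $C$ and there is $\gamma\in(0,1]$ such that
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a)\qquad(a,b\in C,\ c\in\overline C).\tag{2.1}$$

Throughout the paper $H$ is an induced distance of $d$, and we assume condition (Iviii) of [12]: for some $\theta>0$,
$$\|x-y\|^2\le\theta H(x,y)\qquad(x\in\overline C,\ y\in C).\tag{2.2}$$
The following boundary conditions, labelled as in [12], are assumed only where stated.

**(Ivii)** If $y^k\in C$ and $y^k\to y$, then $H(y,y^k)\to0$.

**(Ivii)′** $H$ is continuous on $C\times C$. If $y^k\in C$, $y^k\to y\in\operatorname{bd}(C)$ and $\bar y\in\operatorname{bd}(C)\setminus\{y\}$, then $H(\bar y,y^k)\to+\infty$.

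**Definition 2.3.** We call $H$ a *Bregman distance* if
$$H(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$$
for a continuous convex $h:\overline C\to\mathbb R$ that is differentiable on $C$. The pair $(d,H)$ is

- of **type (E)** if $H(x,y)=\kappa\|x-y\|^2$ for some $\kappa>0$;
- of **type (B)** if $H$ is a Bregman distance and $d=H$ on $\overline C\times C$.

Type (E) is the class of [12, Corollary 5.1]. It contains the logarithmic-quadratic distance [2] and the double regularizations [17]. After rescaling we always take $\kappa=1/2$. In this case $H$ is a Bregman distance and satisfies (Ivii).

**Remark 2.1.** Every $C$ carries a pair of type (E), by the following variant of the logarithmic-quadratic construction. Let $\omega>0$ be concave and $C^1$ on $C$ and tend to zero at $\operatorname{bd}(C)$. One may take $\omega=e^{-b/\nu}$, where $b$ is a $\nu$-self-concordant barrier for $\overline C$, see [11]. Let $f(1)=0$ and $f'(t)=-(1-t)_+^2/t$, so that $f$ is convex, nonincreasing and infinite at $0$. With $r(y)=\operatorname{dist}(y,\operatorname{bd}(C))$, put
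$$d(x,y)=\tfrac12\|x-y\|^2+\tfrac14r(y)^2f\big(\omega(x)/\omega(y)\big)\qquad(x\in C),$$
and $d(x,y)=+\infty$ for $x\notin C$. For $t=\omega(b)/\omega(a)$ we have
$$\nabla_1d(b,a)=b-a-\tfrac14r(a)^2(1-t)_+^2\,\nabla\omega(b)/\omega(b).$$
Concavity and positivity of $\omega$ give $-\langle\nabla\omega(b),c-b\rangle\le\omega(b)$ and $r(a)(1-t)_+\le\|b-a\|$. Hence (2.1) holds with $H=\frac12\|x-y\|^2$ and $\gamma=\frac12$.

**Definition 2.4.** A mapping $T:\overline C\rightrightarrows\mathbb R^n$ is *quasimonotone* if, for all $u\in T(x)$ and $v\in T(y)$,
$$\langle v,x-y\rangle>0\ \Longrightarrow\ \langle u,x-y\rangle\ge0 .$$

We use the familiar fact that $\phi M$ is quasimonotone when $M$ is monotone and $\phi$ is a nonnegative function.

## 3. Inexact proximal method

The (VIP) asks for $x^*\in\overline C$ and $u^*\in T(x^*)$ such that
$$\langle u^*,x-x^*\rangle\ge0\qquad(x\in\overline C).\tag{3.1}$$
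Its solution set is $SOL(T,\overline C)$. The solutions for which (3.1) holds with some $u^*\ne0$ are called *nontrivial*. They form the set $SOL^*(T,\overline C)\subset\operatorname{bd}(C)$.

**(IPP) Algorithm** [12]

**Initialization:** Choose $x^0\in C$, parameters $0<\lambda_k\le\bar\lambda$, and tolerances $\eta_k\ge0$ with $\sum\eta_k^2<\infty$.

**Main Steps:** For $k\ge1$, find $x^k\in C$, $u^k\in T(x^k)$ and $e^k$ with
$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad \|e^k\|\le\lambda_k\eta_k\sqrt{H(x^k,x^{k-1})}.\tag{3.2}$$

**Remark 3.1.** In [12] the tolerances are summable. Square summability, used by Han and He [6] for the classical (PPM), is enough for our proofs.

We use the following assumptions.

**(A1)** The algorithm generates an infinite sequence $\{x^k\}$.

**(A2)** $T$ is quasimonotone and $SOL^*(T,\overline C)\neq\emptyset$.

**(A3)** $T$ is single-valued and continuous on $\overline C$.

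Let $\Omega$ be the set of cluster points of $\{x^k\}$, and let
$$S=\{y\in\overline C:\ \langle u,x-y\rangle\ge0\ \text{ for all }x\in C,\ u\in T(x)\}$$
be the convex set of Minty solutions. Under (A3), each $x^*\in SOL^*(T,\overline C)$ exposes the proper face
$$F(x^*)=\{x\in\overline C:\ \langle T(x^*),x-x^*\rangle=0\}.$$

The first part of the next lemma is known, see [13, 19].

**Lemma 3.1.** Under (A2), $SOL^*(T,\overline C)\subset S$. If (A3) also holds, then $S\subset F(x^*)$ for each $x^*\in SOL^*(T,\overline C)$.

*Proof.* If $u^*\ne0$, inequality (3.1) is strict on the open set $C$, and quasimonotonicity gives $x^*\in S$. Under (A3), let $y\in S$ and let $x\to x^*$ in the definition of $S$. This gives $\langle T(x^*),y-x^*\rangle\le0$, so $y\in F(x^*)$. ∎

## 4. Global convergence

We start with the usual Fejér estimates.

**Proposition 4.1.** Assume (A1) and (A2). Then:

i) $\{H(y,x^k)\}$ converges for every $y\in S$;

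ii) $\{x^k\}$ is bounded, $\|x^k-x^{k-1}\|\to0$, and $\Omega$ is nonempty, compact and connected;

iii) for every bounded $Y\subset\overline C$ there is a summable sequence $\varepsilon_k\ge0$ such that
$$\lambda_k^{-1}\langle u^k,x^k-y\rangle\le H(y,x^{k-1})-H(y,x^k)+\varepsilon_k\qquad(y\in Y).\tag{4.1}$$

*Proof.* Put $H_k=H(x^k,x^{k-1})$. By (3.2), (2.1) and Young's inequality, for every $y\in\overline C$,
$$\lambda_k^{-1}\langle u^k,x^k-y\rangle\le H(y,x^{k-1})-H(y,x^k)-\frac\gamma2H_k+\frac{\eta_k^2}{2\gamma}\|x^k-y\|^2.\tag{4.2}$$
For $y\in S$ the left side is nonnegative. With $\beta_k=\theta\eta_k^2/(2\gamma)$, condition (2.2) then gives
$$(1-\beta_k)H(y,x^k)+\frac\gamma2H_k\le H(y,x^{k-1}).$$
Lemma 2.1, applied for large $k$, proves i), and summation gives $\sum H_k<\infty$. Since $S\ne\emptyset$, (2.2) shows that the sequence is bounded and its steps tend to zero. The cluster set of such a sequence is compact and connected. Finally, iii) follows from (4.2) and boundedness. ∎

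The next lemma contains the main observation. Near a point outside $F(x^*)$, every nearby point satisfies the Minty inequality up to a multiple of the Minty inequality for $x^*$.

**Lemma 4.1.** Assume (A2) and (A3). Let $x^*\in SOL^*(T,\overline C)$ and $\bar x\in\overline C\setminus F(x^*)$. There are $r,m>0$ such that, with $V=\overline C\cap B(\bar x,r)$,
$$\langle T(x),x-y\rangle+m\langle T(x),x-x^*\rangle\ge0\qquad(x,y\in V).\tag{4.3}$$

*Proof.* The continuous function $(x,v)\mapsto\langle T(v),x-v\rangle$ is positive at $(\bar x,x^*)$. So for some $r>0$ it is positive whenever $x\in V$ and $v\in\overline C\cap B(x^*,r)$.

Choose $t\in(0,1)$ with $t(\|\bar x-x^*\|+r)<r$. For $y\in V$, the point $v=(1-t)x^*+ty$ lies in $\overline C\cap B(x^*,r)$. Quasimonotonicity therefore gives $\langle T(x),x-v\rangle\ge0$. Dividing by $t$ yields (4.3) with $m=(1-t)/t$. ∎

**Theorem 4.1.** Assume (A1)–(A3), and let $x^*\in SOL^*(T,\overline C)$.

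(a) Either $\{x^k\}$ converges, or $\Omega\subset F(x^*)$.

(b) If $\{x^k\}$ converges, its limit belongs to $SOL(T,\overline C)$.

*Proof.* (a) Suppose that $\bar x\in\Omega\setminus F(x^*)$, and take $r,m,V$ from Lemma 4.1. Put $R_k=H(x^*,x^k)$, which converges. Take $\varepsilon_k$ from (4.1) for $Y=\{x^*,x^0,x^1,\dots\}$.

Suppose that $x^j,\dots,x^k\in V$. For each index $i=j+1,\dots,k$, add (4.1) with $y=x^j$ to $m$ times (4.1) with $y=x^*$. By (4.3), the resulting left side is nonnegative. Summing over $i$ and using $H(x^j,x^j)=0$, we obtain
$$H(x^j,x^k)\le m(R_j-R_k)+(1+m)\sum_{i>j}\varepsilon_i .$$
By (2.2), there are numbers $\delta_j\to0$ such that
$$x^j,\dots,x^k\in V\ \Longrightarrow\ \|x^k-x^j\|\le\delta_j.\tag{4.4}$$

Choose $j$ such that $\|x^j-\bar x\|<r/3$, $\delta_j<r/3$, and all later steps are shorter than $r/3$. If $x^j,\dots,x^k\in V$, then $\|x^k-\bar x\|<2r/3$, so $x^{k+1}\in V$. Thus the sequence never leaves $V$, and (4.4) shows that it is a Cauchy sequence.

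(b) Let $x^k\to\bar x$, and suppose that $\langle T(\bar x),\bar x-y\rangle=2c>0$ for some $y\in\overline C$. For large $k$, (4.1) gives
$$c/\bar\lambda\le H(y,x^{k-1})-H(y,x^k)+\varepsilon_k .$$
Summing contradicts $H\ge0$. ∎

**Corollary 4.1.** Under (A1)–(A3), the sequence converges to a solution in each of the following cases:

(a) $F(x^*)=\{x^*\}$ for some nontrivial solution $x^*$, as happens whenever $\overline C$ is strictly convex;

(b) condition (Ivii)′ holds.

*Proof.* In both cases $\Omega\cap F(x^*)\subset\{x^*\}$. In case (b) this is because $F(x^*)\subset\operatorname{bd}(C)$ and $H(x^*,x^k)$ is bounded. Now apply Theorem 4.1. ∎

For larger faces we compare different cluster points.

**Lemma 4.2.** Assume (A1) and (A2), and let $H$ be a Bregman distance satisfying (Ivii). Let $x^{k_i}\to p$ and $x^{l_i}\to q\neq p$, where $k_i,l_i\to\infty$. Then
$$\Delta_i(y)=H(y,x^{l_i})-H(y,x^{k_i})$$
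extends to an affine function on $\mathbb R^n$, and
$$\Delta_i(y)\to0\quad(y\in\operatorname{aff}S),\qquad\liminf_i\Delta_i(p)>0,\qquad\limsup_i\Delta_i(q)<0.\tag{4.5}$$
Consequently $p\notin\operatorname{aff}S$, and no relation $q-y=\beta(p-y')$ holds with $\beta>0$ and $y,y'\in\operatorname{aff}S$.

*Proof.* The term $h(y)$ cancels, so $\Delta_i$ is affine. It tends to zero on $S$ by Proposition 4.1 i), and hence on $\operatorname{aff}S$. By (Ivii) and (2.2),
$$\liminf_i\Delta_i(p)\ge\|p-q\|^2/\theta ,$$
and the estimate at $q$ is symmetric. A relation of the stated form would give $\Delta_i(q)=\beta\Delta_i(p)+o(1)$, contrary to (4.5). ∎

**Theorem 4.2.** Assume (A1)–(A3), and let $H$ be a Bregman distance satisfying (Ivii). Suppose that
$$\dim F(x^*)\le\dim S+1$$
for some $x^*\in SOL^*(T,\overline C)$. Then $\{x^k\}$ converges to a solution. In particular, this is so if $\operatorname{bd}(C)$ contains no disc.

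*Proof.* Suppose that the sequence does not converge. Then $\Omega\subset F(x^*)$ by Theorem 4.1, and $\Omega$ does not meet $A=\operatorname{aff}S$ by Lemma 4.2. By Lemma 3.1 and the hypothesis, $A$ must be a hyperplane in $\operatorname{aff}F(x^*)$. The connected set $\Omega$ lies on one side of it.

Take distinct $p,q\in\Omega$ and any $y'\in A$, and let $\beta=\operatorname{dist}(q,A)/\operatorname{dist}(p,A)$. Then $y=q-\beta(p-y')$ belongs to $A$, which contradicts Lemma 4.2. The limit is a solution by Theorem 4.1(b). ∎

For instance, in a complementarity problem on $\mathbb R^n_+$, the dimension condition holds if at most one component of $T(x^*)$ is zero.

In the plane, no continuity of $T$ is needed.

**Theorem 4.3.** Let $n\le2$. Assume (A1) and (A2), and let $H$ be a Bregman distance satisfying (Ivii). Then $\{x^k\}$ converges.

*Proof.* Translate so that $0\in SOL^*(T,\overline C)$. By Lemma 3.1,
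$$\langle u^k,x^k\rangle\ge0\quad\text{for all }k.\tag{4.6}$$
Suppose that the sequence does not converge. By Lemma 4.2, $0\notin\Omega$, and each ray from $0$ meets $\Omega$ at most once. Since $\Omega$ is connected, this is impossible for $n=1$.

Let $n=2$. The set $\overline C$ lies in a half-plane with $0$ on its boundary, so the polar angle $\alpha:\overline C\setminus\{0\}\to[0,\pi]$ is continuous. It maps $\Omega$ homeomorphically onto an interval $[\alpha_-,\alpha_+]$ with $\alpha_-<\alpha_+$. Fix $p,q\in\Omega$ with
$$\alpha_-<\alpha(p)<\alpha(q)<\alpha_+ .$$

We claim that for every $\delta>0$ there is $k$ with
$$\|x^k-q\|<\delta,\qquad\langle u^k,p/2-x^k\rangle>0.\tag{4.7}$$
Choose $q'\in\Omega$ with $\alpha(q)<\alpha(q')<\alpha_+$, so close to $q$ that the arc of $\Omega$ from $q$ to $q'$ lies in $B(q,\delta)$. The sequence $\alpha(x^k)$ has increments tending to zero, and it crosses $[\alpha(q),\alpha(q')]$ upwards infinitely often. Hence there are indices $k_i<l_i$, tending to infinity, such that $x^{k_i}\to q$, $x^{l_i}\to q'$, and $x^k\in B(q,\delta)$ for $k_i\le k\le l_i$.

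Apply Lemma 4.2 to these two subsequences. We have $q=\beta p+\beta'q'$ with $\beta,\beta'>0$, and therefore
$$\beta\Delta_i(p)=\Delta_i(q)-\beta'\Delta_i(q')+o(1).$$
Thus $\liminf\Delta_i(p)>0$, and so $\liminf\Delta_i(p/2)>0$. Summing (4.1) with $y=p/2$ gives
$$\sum_{k_i<k\le l_i}\lambda_k^{-1}\langle u^k,x^k-p/2\rangle\le-\Delta_i(p/2)+o(1).$$
The right side is negative for large $i$, which proves (4.7).

Using downward crossings, we find in the same way an index $l$ with $\|x^l-p\|<\delta$ and $\langle u^l,q/2-x^l\rangle>0$.

Now $p-q=2(p/2-q)+q$, and the vectors $p/2-q$ and $q$ are linearly independent. For small $\delta$, it follows that $x^l-x^k$ is a combination of $p/2-x^k$ and $x^k$ with positive coefficients. By (4.6) and (4.7), $\langle u^k,x^l-x^k\rangle>0$. Symmetrically, $\langle u^l,x^k-x^l\rangle>0$. These two inequalities contradict quasimonotonicity. ∎

## 5. Nonconvergence and characterization of the feasible sets

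The counterexamples are rotations whose speed tends to zero along the iterates. We first show the mechanism in an explicit case.

**Example 5.1.** Let $C=\mathbb R^2\times(0,\infty)$, with points $(p,z)$, and let $J$ be the rotation by $\pi/2$. Take the distance $\frac12\|p-p'\|^2+d_0(z,z')$, where $d_0$ is logarithmic-quadratic. The polynomial mapping
$$T(p,z)=(\|p\|^2-1)^2\,(Jp,1)$$
is quasimonotone, and the origin is a nontrivial solution.

Take $e^k=0$, $\lambda_k=1$ and any starting point with $\|p^0\|>1$. With $v_k=\|p^k\|^2-1$, the iteration gives
$$p^{k-1}=p^k+v_k^2Jp^k,\qquad v_{k-1}=v_k+(1+v_k)v_k^4 .$$
If $v_{k-1}>0$, the second equation has a unique solution $v_k\ge-1$, and this solution is positive. Thus $v_k\downarrow0$. The product of the ratios $v_{k-1}/v_k=1+(1+v_k)v_k^3$ diverges, so $\sum v_k^3=\infty$, and hence $\sum v_k^2=\infty$. Step $k$ turns $p^{k-1}$ by the angle $\arctan v_k^2$, always in the same direction. Therefore $\{p^k\}$ accumulates at every point of the unit circle.

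For a general set and distance, we must show that the rotation does not collapse to its centre. Let $P$ be a two-dimensional subspace, $\rho>0$ and $u\in P^\perp$, and suppose that
$$D=\{y\in P:\|y\|\le\rho\}\subset\overline C,\qquad\langle u,x\rangle\ge0\quad(x\in\overline C).\tag{5.1}$$
Let $J$ be a rotation by $\pi/2$ on $P$ and zero on $P^\perp$. Put
$$M(x)=u+Jx,\qquad s_k=(k+k_0)^{-2/3},$$
where $k_0$ is a positive integer. Then $M$ is monotone, $\sum s_k=\infty$, and $\sum_{k\ge1}s_k^2\le3k_0^{-1/3}$.

For type (B) the next proof uses an area estimate in the dual variable. This idea comes from the study of regularized learning in zero-sum games, see Mertikopoulos et al. [10] and Cheung and Piliouras [4].

**Lemma 5.1.** Assume (5.1), and let $(d,H)$ be of type (E) or (B). For every sufficiently large $k_0$ there is a bounded nonconvergent sequence $\{x^k\}\subset C$ such that
$$s_kM(x^k)+\nabla_1d(x^k,x^{k-1})=0,\tag{5.2}$$
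$\inf_k\|Jx^k\|>0$, and $R_k=H(0,x^k)$ is strictly decreasing. For type (E), moreover,
$$\rho/2\le\|x^k\|\le5\rho/4,\qquad R_{k-1}-R_k\ge\frac{2\gamma\rho^2}{81}s_k^2.\tag{5.3}$$

*Proof.* For $a\in C$, the operator $s_kM+\partial_1d(\cdot,a)$ is maximal monotone and strictly monotone, with domain $C$. It is coercive, because (2.1) with $c=a$ gives
$$\langle b-a,\nabla_1d(b,a)\rangle\ge H(a,b)\ge\|b-a\|^2/\theta .$$
So (5.2) defines a unique sequence in $C$ from every $x^0\in C$. By (2.1), for $y\in\overline C$,
$$s_k\langle M(x^k),x^k-y\rangle\le H(y,x^{k-1})-H(y,x^k)-\gamma H(x^k,x^{k-1}).\tag{5.4}$$
Taking $y=0$ gives
$$R_{k-1}-R_k\ge\gamma H(x^k,x^{k-1}).\tag{5.5}$$
Hence $R_k$ is nonincreasing and $\{x^k\}$ is bounded. If $Jx^k\ne0$, then $M(x^k)\ne0$, so $x^k\ne x^{k-1}$ and the decrease is strict. It remains to choose $x^0$.

*Type (E).* Take $k_0$ so large that $\sum_{k\ge1}s_k^2\le\gamma/64$. Fix $y^0\in P$ with $\|y^0\|=\rho$, and define $y^k\in P$ by
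$$y^k+s_kJy^k=y^{k-1}.$$
Then $\|y^{k-1}\|^2=(1+s_k^2)\|y^k\|^2$, so $3\rho/4\le\|y^k\|\le\rho$ and $y^k\in D$. Each step turns $y^{k-1}$ by $\arctan s_k$. Thus $\{y^k\}$ accumulates on a whole circle of radius at least $3\rho/4$.

Choose $x^0\in C$ with $\|x^0-y^0\|\le\rho/8$. Write
$$a^k=x^k-y^k,\qquad\delta x=x^k-x^{k-1},\qquad\delta y=y^k-y^{k-1}.$$
By (5.1) and the skew-symmetry of $J$,
$$s_k\langle M(x^k),a^k\rangle\ge s_k\langle Jy^k,a^k\rangle=-\langle\delta y,a^k\rangle .$$
Inequality (5.4) with $y=y^k$ now gives
$$
\begin{aligned}
\|a^k\|^2&\le\|a^{k-1}-\delta y\|^2+2\langle\delta y,a^k\rangle-\gamma\|\delta x\|^2\\
&=\|a^{k-1}\|^2+2\langle\delta y,\delta x\rangle-\|\delta y\|^2-\gamma\|\delta x\|^2\\
&\le\|a^{k-1}\|^2+\gamma^{-1}\rho^2s_k^2 .
\end{aligned}
$$
Hence $\|a^k\|\le\rho/4$ for all $k$. It follows that $\{x^k\}$ does not converge, and that $\rho/2\le\|Jx^k\|\le\|x^k\|\le5\rho/4$.

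Finally, use (5.4) with $y=-\rho Jx^k/\|Jx^k\|\in D$. The left side is at least $s_k\rho^2/2$, and the right side is at most $\frac94\rho\|\delta x\|$. So $\|\delta x\|\ge\frac29\rho s_k$, and (5.5) gives (5.3).

*Type (B).* Extend $h$ by $+\infty$ outside $\overline C$. By (2.2) it is strongly convex, and $\operatorname{dom}\partial h=C$. Its conjugate $h^*$ is therefore finite, and $\nabla h^*:\mathbb R^n\to C$ is the inverse of $\nabla h$ and is Lipschitz, with some constant $L$.

Start at $x^0=\nabla h^*(w^0)$ with $w^0\in P$, and put $t_k=s_1+\dots+s_k$. By (5.2),
$$\xi^k:=\nabla h(x^k)=w^k-t_ku\quad\text{with }w^k\in P,$$
and
$$w^{k-1}=\Phi_k(w^k),\qquad\Phi_k(w)=w+s_kJ\nabla h^*(w-t_ku).$$
The map $\Phi_k:P\to P$ is Lipschitz. Almost everywhere its derivative is $I+s_kJQ$, where $Q$ is a symmetric $2\times2$ matrix with eigenvalues in $[0,L]$. Since $\operatorname{tr}(JQ)=0$,
$$\det(I+s_kJQ)=1+s_k^2\det Q\in[1,\,1+L^2s_k^2].$$

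Let $h_+=\max_Dh$, $h_-=\min h$ and $K=(1+h_+-h_-)/\rho$. By the area formula, the set of $w^0$ for which $\|w^k\|\le K$ has area at most
$$\pi K^2\prod_{j\ge1}(1+L^2s_j^2)<\infty,$$
a bound independent of $k$. By Fatou's lemma, the set of $w^0$ for which $\|w^k\|\le K$ holds for all large $k$ also has finite area. We may therefore choose $w^0$ so that $\|w^k\|>K$ infinitely often.

The numbers $h^*(\xi^k)=R_k-h(0)$ are nonincreasing. Testing the conjugate on $D$ gives
$$h^*(\xi^k)\ge\rho\|w^k\|-h_+ .$$
Hence $\{w^k\}$ is bounded, and $h^*(\xi^k)\ge\rho K-h_+=1-h_-$ for every $k$. On the other hand, (5.1) gives
$$h^*(\xi^k)=\langle w^k,x^k\rangle-t_k\langle u,x^k\rangle-h(x^k)\le\|w^k\|\,\|Jx^k\|-h_- .$$
Thus $\|w^k\|\|Jx^k\|\ge1$, and $\inf_k\|Jx^k\|>0$.

If $x^k\to\bar x$, then $J\bar x\neq0$. Since $\sum s_k=\infty$, the sequence $w^k=w^0-\sum_{j\le k}s_jJx^j$ would then be unbounded, a contradiction. ∎

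**Theorem 5.1.** Let $(d,H)$ be of type (E) or (B), and suppose that $\operatorname{bd}(C)$ contains a disc. Then there is a mapping $T$ satisfying (A2) and (A3) for which (IPP), with $e^k=0$ and $\lambda_k=1$, generates a nonconvergent sequence. For type (E), $T$ can be chosen continuously differentiable, with arbitrarily small Lipschitz constant.

*Proof.* Move the centre of the disc to the origin, and let $u\neq0$ be an inner normal to $\overline C$ there. A hyperplane supporting $\overline C$ at the centre contains the disc, so (5.1) holds. Take $\{x^k\}$ from Lemma 5.1, with cluster set $\Omega$.

The points $x^k$ are distinct, because $R_k$ is strictly decreasing. None of them is in $\Omega$, because $H(0,\cdot)$ is continuous on $C$ and $R_k>R_\infty:=\lim R_j$. Also $0\notin\Omega$. Hence the prescription
$$\phi(x^k)=s_k,\qquad\phi=0\ \text{ on }\Omega,\qquad\phi(0)=s_0$$
defines a continuous function on a compact set. By Tietze's theorem it extends to a continuous $\phi:\mathbb R^n\to[0,\infty)$.

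The mapping $T=\phi M$ is continuous and quasimonotone. Since $T(0)=s_0u\ne0$, the origin is a nontrivial solution. Equation (5.2) is exactly (3.2) with $e^k=0$ and $\lambda_k=1$.

For type (E) we choose instead $\phi(x)=\psi(\frac12\|x\|^2)$. Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$
\psi(r)=\begin{cases}
s_0\,\chi(1-2r/R_\infty),&r\le R_\infty,\\[2pt]
s_k+(s_{k-1}-s_k)\,\chi\Big(\dfrac{r-R_k}{R_{k-1}-R_k}\Big),&R_k\le r\le R_{k-1},\ k\ge1,\\[6pt]
s_0\,\chi(R_0+1-r),&r\ge R_0 .
\end{cases}
$$
By (5.3),
$$\frac{s_{k-1}-s_k}{R_{k-1}-R_k}\le K'(k+k_0)^{-1/3},$$
with $K'$ independent of $k$ and $k_0$. Thus $\psi'(r)\to0$ as $r\downarrow R_\infty$, and $\psi$ is continuously differentiable. Since $R_\infty\ge\rho^2/8$, both $\psi$ and $\psi'$ are uniformly $O(k_0^{-1/3})$. The support of $\phi$ lies in a ball independent of $k_0$. The Lipschitz constant of $T=\phi M$ therefore tends to zero as $k_0\to\infty$. ∎

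**Remark 5.1.** Suppose that $(d,H)$ is of type (E) and $d(\cdot,y)$ is strongly convex uniformly in $y$, as for the logarithmic-quadratic distance and in Remark 2.1. For a small Lipschitz constant, the subproblems of the counterexample are then strongly monotone and uniquely solvable. So the failure is not caused by a bad choice among their solutions.

Without continuity, the shape of the boundary gives no protection.

**Theorem 5.2.** Let $n\ge3$, and let $(d,H)$ be of type (E) or (B). There is a locally bounded mapping $T$, with closed graph and convex values, which satisfies (A2) and for which (IPP), with $e^k=0$ and $\lambda_k=1$, generates a nonconvergent sequence. This mapping is single-valued except at one boundary point.

*Proof.* Translate so that $0\in C$. Choose $x^*\in\operatorname{bd}(C)$, an inner normal $u^*\neq0$ at $x^*$, and a two-dimensional subspace $P$ orthogonal to $x^*$. Then (5.1) holds with $u=0$ and a small $\rho$. Take $\{x^k\}$ from Lemma 5.1, and construct $\phi$ as in the proof of Theorem 5.1. Define
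$$T(x)=\{\phi(x)Jx\}\quad(x\ne x^*),\qquad T(x^*)=\{tu^*:0\le t\le1\}.$$
Since $Jx^*=0$, the graph is closed. Quasimonotonicity holds for pairs of points different from $x^*$ because $J$ is monotone. It holds for pairs containing $x^*$ because $\langle Jx,x-x^*\rangle=0$ for every $x$. Finally, $x^*$ is a nontrivial solution, and $\{x^k\}$ satisfies (3.2). ∎

We can now answer the question of the Introduction.

**Theorem 5.3.** Let $C\subsetneq\mathbb R^n$ be nonempty, open and convex. Let $(d,H)$ satisfy (2.2) and be either of type (E), or of type (B) with (Ivii).

(1) All (IPP) sequences converge, for all continuous quasimonotone $T$ with $SOL^*(T,\overline C)\ne\emptyset$, if and only if $\operatorname{bd}(C)$ contains no disc. In that case every limit is a solution.

(2) All (IPP) sequences converge, for all locally bounded quasimonotone point-to-set $T$ with closed graph and $SOL^*(T,\overline C)\ne\emptyset$, if and only if $n\le2$.

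*Proof.* Part (1) follows from Theorems 4.2 and 5.1, and part (2) from Theorems 4.3 and 5.2. ∎

## 6. Conclusions, discussions and future research

For the two families of distances in Theorem 5.3, the guarantee of convergence depends only on the feasible set and on whether the mapping is continuous. The results compare with earlier work as follows.

- The condition on the cluster points in [12, Theorem 4.3(b)] cannot be removed in general. For these families, and under the remaining hypotheses of that theorem, it can be dropped exactly when $n\le2$.
- For continuous mappings, the corresponding condition in [12, Theorem 4.4(b)] is unnecessary, by Corollary 4.1(b).
- Unlike the results for projection methods in [7, 9], our convergence theorems put no restriction on the size of the zero set of $T$. They use a nontrivial solution and the face that it exposes.
- On strictly convex sets, Corollary 4.1(a) needs no boundary condition on $H$. This matters for type (B): Pauwels [14] showed that, for such distances on a compact set, (Ivii) forces the set to be a polytope.

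Two cases are not settled here. First, for distances of type (B) that satisfy neither boundary condition, and continuous mappings, we have proved convergence on strictly convex sets and failure on sets whose boundary contains a disc. We do not decide the case in which the largest proper faces have dimension one. Second, the counterexamples cover types (E) and (B), and we do not know whether they extend to every proximal distance satisfying (2.1) and (2.2).
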